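# Gradient-free Online Power Allocation with Unbounded Gains and Sparse One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marcastel, Belmega, Mertikopoulos and Fijalkow showed that a device allocating power over $S$ bands can reach average regret $O(T^{-1/4})$ by observing its loss in each of $T$ slots. We study the same loss when the channel gains are unbounded and may react to past transmissions. Our algorithm requests $n\le T$ bits in expectation, each telling whether the rate is below a level chosen by the device. With high probability, its average regret is $\tilde O(S/\sqrt n+n/T)$, and a corresponding bound holds on every time window. Conversely, for $S\ge2$ and fixed system parameters, any policy using $n$ reports in expectation has worst-case regret $\Omega(\min\{1,S/\sqrt n\})$, even if the reports are exact real numbers. This determines the tradeoff between feedback and regret, up to logarithms, for $n\le(ST)^{2/3}$. The best choice of $n$ gives regret $\tilde O((S^2/T)^{1/3})$, which also improves on general bandit convex optimization bounds for $S^2\ll T\ll S^5$.

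**Index Terms**—Time-varying networks, online optimization, one-bit feedback, minimax regret

## I. INTRODUCTION

The channel of a mobile device can change by many orders of magnitude during a connection. Its interference comes from other devices, which may themselves be adapting. Since every report from the receiver consumes energy and spectrum, it is natural to ask how much feedback is needed to allocate power well in such a network.

Online learning gives guarantees without a statistical channel model. Early wireless policies of this kind required gradient feedback [1]. Marcastel *et al.* [2], whose work is the closest to ours, replaced the gradient by one loss value per slot and obtained average regret $O(T^{-1/4})$. Their bound involves a Lipschitz constant of the loss, which is uniform only when the gains are bounded.

General bandit convex optimization now gives bounds that need no Lipschitz constant. He and Zhang [3] proved that the one-point gradient method of [4] has average regret $O(\sqrt{\kappa S}\,T^{-1/4})$, where $\kappa\ge1$ measures the roundness of the feasible set. Second-order methods attain $\tilde O(S^{3/2}T^{-1/2})$; see Bakhtiari *et al.* [5] and also [3]. For general convex losses with noisy feedback, the exponent $3/2$ cannot be lowered below $4/3$ [6].

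Our main contribution is an algorithm for the loss of [2] that is linear in $S$ at the square-root rate in the number of reports, for arbitrary gains (Theorem 1). We also prove a matching lower bound on the number of reports (Theorem 2). The table shows what each bound requires for a small average regret $\varepsilon$. It assumes $S\ge2$ and fixed system parameters, and omits logarithms.

| Result | Reports | Horizon |
|---|---|---|
| One-point gradient [3], [4] | $\kappa^2S^2/\varepsilon^4$ reals | $\kappa^2S^2/\varepsilon^4$ |
| Second-order [3], [5] | $S^3/\varepsilon^2$ reals | $S^3/\varepsilon^2$ |
| **Theorem 1** | $S^2/\varepsilon^2$ **bits** | any $T\gtrsim S^2/\varepsilon^3$ |
| **Theorem 2** (necessary) | $S^2/\varepsilon^2$, even if real | any $T$ |

The algorithm also tracks a changing optimum without knowing the number of changes. One regime is not improved: with free feedback, a fixed benchmark and $T\gg S^5$, the regret bounds of [3], [5] remain smaller than ours.

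## II. ONLINE PROBLEM AND FEEDBACK MODEL

In slot $t$, the device chooses $\mathbf p(t)$ in $\mathcal P=\{\mathbf p\in\mathbb R_+^S:\|\mathbf p\|_1\le\bar P\}$. With target rate $\rho=R_{\min}>0$ and penalty $\lambda>0$, the loss of [2] is

$$L_t(\mathbf p)=\|\mathbf p\|_1+\lambda[\rho-R_t(\mathbf p)]^+,\qquad R_t(\mathbf p)=\sum_{s=1}^S\log(1+w^s(t)p^s).\tag{1}$$

The gains $w^s(t)\ge0$ are arbitrary. Since $\partial_sL_t(\mathbf 0)=1-\lambda w^s(t)$, these losses have no common Lipschitz constant. Our upper bound holds more generally for

$$R_t(\mathbf p)=\log\det\Big(\mathbf I+\sum_{s=1}^Sp^s\mathbf A^s_t\Big),\tag{2}$$

with arbitrary positive semidefinite matrices $\mathbf A_t^s$ of any size. This covers power allocation over $S$ fixed, non-orthogonal MIMO beams. Our lower bounds use only (1).

The channel in slot $t$ may depend on the whole past, but not on the device's random draws in that slot. We write $\mathbb E_t$ for expectation given the past and the current channel.

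Before transmitting, the device decides whether to request a report. A *scalar report* is the exact value $L_t(\mathbf p(t))$. A *one-bit report* is

$$B=\mathbb 1\{R_t(\mathbf p(t))<\theta\},$$

where the device chooses the test level $\theta\in(0,\rho]$. The test level does not affect the loss. A scalar report determines $\min\{R_t(\mathbf p(t)),\rho\}$ and hence $B$, so every one-bit policy can be run in the model of [2].

For a window $I$ of consecutive slots, the average regret is

$$\mathrm{Reg}(I)=\frac1{|I|}\Big[\sum_{t\in I}L_t(\mathbf p(t))-\min_{\mathbf q\in\mathcal P}\sum_{t\in I}L_t(\mathbf q)\Big].$$

We write $\mathrm{Reg}_k(T)$ for the average regret over $T$ slots against the best sequence of allocations with at most $k$ constant pieces. The criterion of [2] is $\mathrm{Reg}_1(T)$. A tilde in $\tilde O$ or $\tilde\Theta$ hides powers of $\log(ST)$.

*Normalization:* In the algorithm and its analysis, powers and losses are measured in units of $\lambda\rho$. Then $L_t=\|\mathbf p\|_1+[1-r_t]^+$, with $r_t=R_t/\rho$. An allocation with $\|\mathbf p\|_1>1$ is worse than $\mathbf 0$ in every slot. We therefore restrict the device and the benchmark to $\|\mathbf p\|_1\le P:=\min\{1,\bar P/(\lambda\rho)\}$, where $0\le L_t\le2$.

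## III. ONE-BIT GRADIENT ESTIMATION

The estimator used in [2], [4] grows in inverse proportion to its sampling radius, so a small bias forces a large variance. We avoid this by using two facts: the penalty is a known function of the rate, and the rate is analytic. We split the penalty into layers of widths $1,\frac12,\frac14,\dots$ A layer of width $\tau$ has height roughly $\tau$, so its difference quotient at step $\tau$ stays bounded.

This construction draws on multilevel debiasing [7], high-order difference estimators [8] and simultaneous perturbation [9].

Let $T\ge2$, $J=\lceil\log_2T\rceil$ and $\tau_j=2^{-j}$ for $0\le j\le J$. Let $m$ be the least positive integer with $2^m\ge640\,ST^3m^2$. Take $U$ uniform on $(0,1)$ and an independent $Z\sim\mathcal N(\sqrt{2m},1)$. Denote by $f_j$ the density of $\log U-\tau_jZ$, and put $f_{-1}=0$. The smoothed loss is

$$\tilde L_t(\mathbf p)=\|\mathbf p\|_1+\mathbb E_Z\big[1-e^{\tau_JZ}r_t(\mathbf p)\big]^+.$$

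Consider the Chebyshev nodes $x_l=(1-\cos(l\pi/m))/2$ for $0\le l\le m$. Let $c_l$ be the derivative at $0$ of the $l$-th Lagrange basis polynomial for these nodes. Define

$$\chi(j,l,v)=\frac{8c_l}{\tau_j}\big(f_j(v)-f_{j-1}(v)\big),\qquad G=\sum_{j,l}\int_{-\infty}^0|\chi(j,l,v)|\,dv.$$

A *gradient probe* at $\mathbf p$ has three steps:

1. Draw $\mathbf u$ uniformly from $\{0,1\}^S$. Independently, draw $(j,l,v)$ with $v\le0$ from the density $|\chi|/G$.
2. Transmit with power $p^s(1-\tau_jx_lu^s/8)$ in each band $s$, and obtain the bit $B$ at level $\theta=\rho e^v$.
3. Return $\hat\beta^s=2G\,\mathrm{sign}(\chi(j,l,v))\,B\,(2u^s-1)$ for each $s$.

A probe only lowers powers, so it is always feasible.

**Lemma 1.** *The function $\tilde L_t$ is convex, and $|\tilde L_t-L_t|\le(1+\sqrt{2m})/T$. Moreover, $1\le G=O(\log^{7/2}(ST))$. For every channel (2) and every $\mathbf p$ with positive entries,*

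$$\big|\mathbb E_t[\hat\beta^s]-p^s+p^s\partial_s\tilde L_t(\mathbf p)\big|\le\frac1{ST^2}\qquad\text{for all }s.$$

The proof is in Appendix A. A single bit thus estimates all $S$ scaled derivatives, with negligible bias and polylogarithmic magnitude, whatever the gains.

## IV. SPARSE FEEDBACK ONLINE ALGORITHM

As in label-efficient prediction [10], the device requests a report with probability $\gamma$ in each slot. It runs $J+1$ copies of mirror descent with a logarithmic barrier [11], and restarts copy $i$ every $2^i$ slots. The copies are combined by the multiplicative rule of [12], using separate exploration queries as in [13].

A correction $\alpha^s$ acts whenever a power reaches a new minimum. It creates a negative regret term that cancels the estimation noise, an idea taken from [14], [15].

For a confidence level $\delta$, set

$$H=\log\frac{16ST^2}{\delta},\qquad\gamma_0=\frac{\gamma}{2(J+1)},\qquad D_i=\sqrt{\frac{2^iH}{\gamma_0}}+\frac H{\gamma_0},$$

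and take step sizes $\eta_i=1/(48GD_i)$ and $\mu_i=1/(4D_i)$.

---

**Algo. 1** One-bit Barrier Learning (OBL)

For $t=1,\dots,T$:

*Pre-transmission phase*

1. For each $i\in\{0,\dots,J\}$ such that $2^i$ divides $t-1$, reset $W_i=1$ and $y_i^s=M_i^s=S/P$ for all $s$.
2. For all $i$, set $p_i^s=1/y_i^s$, $\omega_i=\mu_iW_i/\sum_{i'}\mu_{i'}W_{i'}$, $\hat{\mathbf g}_i=\mathbf 0$ and $\hat L_i=0$.

*Transmission*

3. With probability $1-\gamma$, transmit at $\sum_i\omega_i\mathbf p_i$ and request nothing. Otherwise, draw $i$ uniformly and do one of the following with equal probability:
   - Make a gradient probe at $\mathbf p_i$, and set $\hat g_i^s=(\hat\beta^s-p_i^s)/\gamma_0$.
   - Transmit at $\mathbf p_i$ with $\theta$ uniform on $(0,\rho]$, and set $\hat L_i=(\|\mathbf p_i\|_1+B)/\gamma_0$.

*Post-transmission phase, for every $i$*

4. Set $\hat d_i=\sum_{i'}\omega_{i'}\hat L_{i'}-\hat L_i$ and $W_i\leftarrow W_i(1+\mu_i\hat d_i)$.
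5. Set $\alpha^s=\frac14[1-M_i^s/y_i^s]^+$, and then $M_i^s\leftarrow\max\{M_i^s,y_i^s\}$.
6. Set $y_i^s\leftarrow\min\{ST/P,\ y_i^s(1-\eta_i\hat g_i^s-\alpha^s)+\nu\}$, with the least $\nu\ge0$ for which the new scores satisfy $\sum_s1/y_i^s\le P$.

---

A slot takes $O(S\log T)$ arithmetic operations, apart from sampling and at most $J+1$ monotone scalar equations for $\nu$. The report times and test levels do not depend on the history, so the receiver can generate them from private shared randomness.

**Theorem 1.** *Let $S\ge1$, $T\ge2$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. OBL requests $n=\gamma T$ bits in expectation. For any channels (2) chosen as in Section II, with probability at least $1-\delta$, every window $I\subseteq\{1,\dots,T\}$ satisfies*

$$\mathrm{Reg}(I)\le\lambda\rho\left[\frac{CSH^{11/2}}{\sqrt{\gamma|I|}}+2\gamma\right],\tag{3}$$

*in the original units, where $C$ is a universal constant. On the same event, for every $k$,*

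$$\mathrm{Reg}_k(T)\le\lambda\rho\left[CSH^{11/2}\sqrt{\frac kn}+\frac{2n}T\right].\tag{4}$$

The proof is in Appendix B. The bounds involve neither the gains nor $\bar P$. Taking $\delta=1/T$ gives the same orders in expectation.

*Tuning the feedback rate:* The first term in (4) is the estimation error, and the second is the cost of probing. For fixed $\lambda\rho$, the choice $\gamma=\min\{1,(S^2/T)^{1/3}\}$ gives

$$\mathbb E[\mathrm{Reg}_1(T)]=\tilde O\big((S^2/T)^{1/3}\big).$$

For fixed $S$, the rate $T^{-1/4}$ of [2] is already reached with $\tilde O(\sqrt T)$ bits in total.

## V. LOWER BOUNDS

In this section, $\lambda,\rho,\bar P>0$ are fixed and constants may depend on them. We first show that the estimation term in (4) is necessary, even with scalar reports.

**Theorem 2.** *There is a constant $c>0$ with the following property. For all $S\ge2$, $1\le k\le T$ and $n>0$, there is a finite family of gain processes for (1), each independent over time and identically distributed within each of $k$ windows. If a policy requests at most $n$ scalar reports in expectation under each process, then one of them forces*

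$$\mathbb E[\mathrm{Reg}_k(T)]\ge c\min\{1,S\sqrt{k/n}\}.$$

The proof is in Appendix C.

**Corollary 1.** *Let $S,T\ge2$ and $1\le k\le T$. The following hold for both one-bit and scalar reports.*

*(a) With an expected budget of $n\le\min\{T,k^{1/3}(ST)^{2/3}\}$ reports, the minimax value of $\mathbb E[\mathrm{Reg}_k(T)]$ is $\tilde\Theta(\min\{1,S\sqrt{k/n}\})$.*

*(b) If instead each report adds a fixed positive price to the device's loss, the minimax average regret, including these payments, is $\tilde\Theta(\min\{1,(kS^2/T)^{1/3}\})$.*

*Proof.* Always transmitting at $\mathbf 0$ has regret at most $\lambda\rho$. In (a), $n/T\le S\sqrt{k/n}$, so Theorems 1 and 2 match. For the upper bound in (b), take $n=k^{1/3}(ST)^{2/3}$ when $kS^2\le T$.

Conversely, suppose a policy guarantees $\varepsilon>0$ in (b). Under the processes of Theorem 2, its expected regret before payments is nonnegative. It therefore requests $O(\varepsilon T)$ reports in expectation. Theorem 2 gives $\varepsilon=\Omega(\min\{1,S\sqrt{k/(\varepsilon T)}\})$, which is the claim. ∎

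Even with free feedback, a guarantee on all windows cannot dispense with the second term in (3). A related obstruction for multi-armed bandits appears in [12].

**Proposition 1.** *Let $S\ge2$, $A\ge1$ and $\gamma\ge0$. Suppose that a policy with a scalar report in every slot has $\mathbb E[\mathrm{Reg}(I)]\le A/\sqrt{|I|}+\gamma$ for all windows and all gain processes. Then $A/\sqrt T+\gamma\ge c/A^2$ for a constant $c>0$. In particular, $A/\sqrt T+\gamma\ge(c/T)^{1/3}$.*

The proof is in Appendix D. For fixed $S$, no bound of the form (3) can thus improve the exponent $1/3$.

## VI. CONCLUSIONS

For $S\ge2$ bands with arbitrary gains, a small average regret $\varepsilon$ requires order $S^2/\varepsilon^2$ reports. Up to logarithms, that many bits suffice once $T\gtrsim S^2/\varepsilon^3$. The constants and logarithmic factors are large, and we have not evaluated the algorithm numerically. The minimax regret against a fixed benchmark with free feedback remains open. For $T\ge S^2$, it lies between $S/\sqrt T$ and $\min\{(S^2/T)^{1/3},S^{3/2}/\sqrt T\}$, up to logarithms.

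## APPENDIX

### A. Proof of Lemma 1

We omit the index $t$. Convexity of $\tilde L$ follows from concavity of $r$. The approximation bound holds because $v\mapsto[1-e^v]^+$ is $1$-Lipschitz, $\tau_J\le1/T$ and $\mathbb E|Z|\le1+\sqrt{2m}$.

*The weights.* Every polynomial $Q$ of degree at most $m$ satisfies $\sum_lc_lQ(x_l)=Q'(0)$. The formulas

$$c_0=-\sum_{l\ge1}\frac1{x_l},\qquad c_l=\frac1{x_l}\prod_{l'\ne0,l}\frac{x_{l'}}{x_{l'}-x_l}\quad(l\ge1)$$

show that $c_l$ has sign $(-1)^{l+1}$. Take $Q(x)=T_m(1-2x)$, where $T_m$ is the Chebyshev polynomial. Then $Q(x_l)=(-1)^l$ and $Q'(0)=-2m^2$, so $\sum_l|c_l|=2m^2$.

The density of $\log U$ has total variation $2$ as a function. Hence $\|f_j-f_{j-1}\|_1\le2\tau_j\mathbb E|Z|$ for $j\ge1$. Also,

$$\int_0^\infty f_j\le\mathbb P(Z<0)\le\tfrac12e^{-m}.\tag{5}$$

Therefore $8m^2\le G\le16m^2\big(1+2J(1+\sqrt{2m})\big)$, where $m=O(\log(ST))$.

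*Analyticity.* If $R(\mathbf p)=0$, all the matrices $\mathbf A^s$ vanish. Then $B=1$, $\mathbb E\hat\beta^s=0$ and $\partial_s\tilde L=1$, so the claim holds. Assume now that $R(\mathbf p)>0$.

Fix $\mathbf u$ and put $\mathbf M=\mathbf I+\sum_sp^s\mathbf A^s$. The matrix $\mathbf M^{-1/2}(\sum_su^sp^s\mathbf A^s)\mathbf M^{-1/2}$ lies between $0$ and $\mathbf I-\mathbf M^{-1}$. Its eigenvalues $b_i$ thus belong to $[0,1]$, and

$$\sum_ib_i\le\operatorname{tr}(\mathbf I-\mathbf M^{-1})\le\log\det\mathbf M=R(\mathbf p).$$

Let $\varphi(z)$ be the value of $\log r$ at the powers $p^s(1-zu^s)$. Then

$$\varphi(z)=\varphi(0)+\log\Big(1+\frac1{R(\mathbf p)}\sum_i\log(1-zb_i)\Big).$$

For complex $|x|\le1/2$, we have $|\log(1+x)|\le2|x|$. So $\varphi$ is holomorphic for $|z|<1/2$, and

$$|\varphi(z)-\varphi(0)|\le4|z|\qquad\text{for }|z|\le1/4.\tag{6}$$

Put $\Psi_j(v)=\int_v^\infty f_j$, so that $\Psi_{-1}=0$ and $\tilde L=\|\mathbf p\|_1+\Psi_J(\log r)$. For $j\ge0$, $\Psi_j$ is the convolution of a $[0,1]$-valued function with a Gaussian of variance $\tau_j^2$. It is therefore entire, with $|\Psi_j(v)|\le\exp((\operatorname{Im}v)^2/(2\tau_j^2))$. By (6), the function

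$$g_j(x)=(\Psi_j-\Psi_{j-1})\big(\varphi(\tau_jx/8)\big)$$

is holomorphic and bounded by $4$ on $|x|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $m$ has error at most $4\cdot2^{-m}$ on $[0,1]$.

*The bias.* Let $Y=G\,\mathrm{sign}(\chi)B$. By construction,

$$\mathbb E[Y\mid\mathbf u]=\sum_j\frac8{\tau_j}\sum_lc_l\int_{-\infty}^0(f_j-f_{j-1})(v)\,\mathbb 1\{v>\varphi(\tau_jx_l/8)\}\,dv.$$

By (5), the integral is within $e^{-m}$ of $g_j(x_l)$. The sum over $l$ is thus within $10m^22^{-m}$ of $g_j'(0)$. These derivatives telescope:

$$\sum_j\frac8{\tau_j}g_j'(0)=\Psi_J'(\varphi(0))\varphi'(0)=\sum_su^s\beta^s,\qquad\beta^s:=p^s-p^s\partial_s\tilde L(\mathbf p).$$

Since $\sum_j8/\tau_j\le32T$, the total error is at most $320Tm^22^{-m}$. Finally, $\mathbb E[2(2u^s-1)u^{s'}]=\mathbb 1\{s=s'\}$. Hence $|\mathbb E\hat\beta^s-\beta^s|\le640Tm^22^{-m}\le1/(ST^2)$. ∎

### B. Proof of Theorem 1

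A *block* is a full period of $\ell=2^i$ slots of some copy $i$, starting at a reset and contained in $\{1,\dots,T\}$. There are at most $2T$ blocks. Fix one and drop the index $i$. Until Step 4, sums over $t$ run over this block. We use $\ell/\gamma_0\le D^2$ and $1/\gamma_0\le D$.

We have $|\hat g_t^s|\le3G/\gamma_0$ and $|\hat d_t|\le2/\gamma_0$. Hence $|\eta\hat g_t^s+\alpha_t^s|\le1/2$ and $|\mu\hat d_t|\le1/2$, so scores and weights stay positive. The multiplier $\nu$ exists because scores at the cap are feasible. By continuity, the power constraint is tight when $\nu>0$.

*Step 1: Concentration.* Suppose an adapted sequence satisfies $|X_t|\le b/\gamma_0$ and $\mathbb E_tX_t^2\le b^2/\gamma_0$. With $\zeta=H/(bD)$, we have $|\zeta X_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E_te^{\pm\zeta(X_t-\mathbb E_tX_t)}\le e^{\zeta^2b^2/\gamma_0}.$$

By Markov's inequality, except with probability $2e^{-H}$,

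$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\frac{\zeta\ell b^2}{\gamma_0}+\frac H\zeta\le2bD.\tag{7}$$

Note that $\mathbb E_t\hat d_t^2\le(4/\gamma_0)\sum_{i'}(\omega_{i'}-\mathbb 1\{i'=i\})^2\le8/\gamma_0$. We may thus apply (7) to the following sequences.

| $X_t$ | $b$ |
|---|---|
| $\hat g_t^sy_t^s\mathbb 1\{y_t^s\le2^jS/P\}$, for all $s$ and $0\le j\le J$ | $3G2^jS/P$ |
| $\hat g_t^s$, for all $s$ | $3G$ |
| $\mathbb 1\{\text{gradient probe for this copy}\}/\gamma_0$ | $1$ |
| $\mathbb 1\{\text{a report is requested}\}$ | $1$ |
| $\hat d_t$ | $3$ |
| $\gamma_0\hat d_t^2/4$ | $2$ |

There are at most $S(J+6)\le4ST$ sequences per block. So (7) holds for all of them, on all blocks, with probability at least $1-\delta$. We work on this event, which does not depend on the benchmark. On it,

$$\sum_t(\hat g_t^s)^2\le\frac{9G^2}{\gamma_0}(\ell+2D)\le27G^2D^2,\qquad\sum_t\hat d_t^2\le\frac4{\gamma_0}(2\ell+4D)\le24D^2.\tag{8}$$

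*Step 2: Regret of one copy.* Take $\mathbf q$ with $\|\mathbf q\|_1\le P$ and $q^s\ge P/(ST)$ for all $s$. Define

$$\Phi(\mathbf y)=\sum_s(q^sy^s-\log y^s),\qquad x_t^s=\eta\hat g_t^s+\alpha_t^s,\qquad z_t^s=y_t^s(1-x_t^s).$$

Let $\mathbf y_{t+1}$ be the updated score, before any reset. By convexity,

$$\Phi(\mathbf y_{t+1})-\Phi(\mathbf z_t)\le\sum_s\Big(q^s-\frac1{y_{t+1}^s}\Big)(y_{t+1}^s-z_t^s)\le\nu\sum_s\Big(q^s-\frac1{y_{t+1}^s}\Big)\le0.$$

For the middle inequality, an uncapped coordinate has increment exactly $\nu$. A capped coordinate has increment at most $\nu$ and a nonnegative first factor.

Now use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and telescope. Scores start at $S/P$ and never exceed $ST/P$, so

$$\sum_{t,s}x_t^s(q^sy_t^s-1)\le S(1+\log T)+\sum_{t,s}(x_t^s)^2.\tag{9}$$

Let $M^s$ be the maximum of $y_t^s$ over the block. The definition of $\alpha_t^s$ gives

$$\sum_t\alpha_t^sy_t^s=\tfrac14(M^s-S/P),\qquad\sum_t\alpha_t^s\le\tfrac14\log T.$$

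Also, $(x_t^s)^2\le2\eta^2(\hat g_t^s)^2+\alpha_t^s/2$, and (8) gives $2\eta^2\sum_t(\hat g_t^s)^2\le1/8$. Substituting in (9),

$$\eta\sum_{t,s}\hat g_t^s(q^sy_t^s-1)\le\tfrac{11}8S(1+\log T)-\tfrac14\sum_sq^sM^s.\tag{10}$$

For each $s$, choose the least $j\ge0$ with $2^jS/P\ge M^s$. Then $j\le J$ and $2^jS/P\le2M^s$. The first two rows of the table give

$$\eta\Big|\sum_t(\hat g_t^s-\mathbb E_t\hat g_t^s)y_t^s\Big|\le12\eta GDM^s=\frac{M^s}4,\qquad\eta\Big|\sum_t(\hat g_t^s-\mathbb E_t\hat g_t^s)\Big|\le\frac18.$$

The negative term in (10) cancels the first error, which leaves

$$\sum_{t,s}\mathbb E_t[\hat g_t^s]\,(q^sy_t^s-1)\le96\,GSD(1+\log T).$$

By Lemma 1, $\mathbb E_t\hat g_t^s$ is within $1/(ST^2)$ of $-p_t^s\partial_s\tilde L_t(\mathbf p_t)$, where $\mathbf p_t$ is the allocation of this copy. Since $\sum_s|q^sy_t^s-1|\le2ST$, the left side is within $2$ of

$$\sum_t\langle\nabla\tilde L_t(\mathbf p_t),\mathbf p_t-\mathbf q\rangle\ge\sum_t[\tilde L_t(\mathbf p_t)-\tilde L_t(\mathbf q)].$$

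Given any benchmark $\mathbf q_*$, take $\mathbf q=(1-1/T)\mathbf q_*+\frac P{ST}\mathbf 1$. Convexity and $0\le L_t\le2$ give $L_t(\mathbf q)\le L_t(\mathbf q_*)+2/T$. Replacing $\tilde L_t$ by $L_t$ costs at most $2(1+\sqrt{2m})$ over the block. Hence

$$\sum_t[L_t(\mathbf p_t)-L_t(\mathbf q_*)]=O(GSHD).\tag{11}$$

*Step 3: Combining the copies.* Since $\sum_i\mu_iW_i\hat d_i=0$, the weight update preserves $\sum_iW_i$. Each of the at most $4T$ resets adds at most $1$, so every weight is at most $4T$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (8),

$$\sum_t\hat d_t\le\frac{\log(4T)}\mu+\mu\sum_t\hat d_t^2\le4D\log(4T)+6D.$$

By (7), $\sum_t\mathbb E_t\hat d_t=O(HD)$. Each $\hat L_{i'}$ is unbiased for the loss of copy $i'$. So by convexity, $\mathbb E_t\hat d_t$ is at least the loss of the mixture minus $L_t(\mathbf p_t)$.

The device transmits at the mixture in all but at most $\gamma\ell+2D$ slots, and each exception costs at most $2$. With (11), its cumulative regret on the block is at most $O(GSHD)+2\gamma\ell$.

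*Step 4: Arbitrary windows.* If $\gamma_0\ell\ge H$, then $D\le2\sqrt{\ell H/\gamma_0}$. Otherwise, the cumulative regret is at most $2\ell\le2\sqrt{\ell H/\gamma_0}$. In both cases it is at most

$$O\big(SH^{11/2}\sqrt{\ell/\gamma}\big)+2\gamma\ell.$$

The maximal blocks inside a window partition it, with at most two of each length. Summing over them proves (3). Summing over the pieces of a benchmark and using the Cauchy–Schwarz inequality proves (4). ∎

### C. Proof of Theorem 2

We use Assouad's method [16], in the original units. The difficulty is that powers of very different magnitudes can make an exact report identify a band. We therefore hide the unknown parameter in the dependence between each band and a common anchor band.

Let $z_0=e^\rho-1$, and let $\xi>0$ satisfy $\mathbb P(\xi>x)=1/(1+x)$. For $a,b\ge0$, put $X=(1+a\xi)(1+b\xi)-1$. Let $Q_{a,b}$ be the law of $\min\{X,z_0\}$, and set

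$$h(a,b)=\mathbb E[\rho-\log(1+X)]^+.$$

The function $h$ is convex and continuous, with values in $[0,\rho]$.

*Step 1: A comparison of measures.* We claim that, for a constant $C_0=C_0(\rho)$ and all $a,b\ge0$,

$$|Q_{2a,b}-Q_{a,b}|\le C_0\,Q_{a,0}\quad\text{as measures}.\tag{12}$$

This is trivial for $a=0$. For $a>0$, solving a quadratic equation gives

$$\bar F(z):=\mathbb P(X>z)=\frac{\ell}{\ell+z},\qquad\ell=\tfrac12\Big(a+b+\sqrt{(a+b)^2+4abz}\Big)\ge a.$$

The function $\ell$ is homogeneous of degree one in $(a,b)$. It is smooth and positive near the compact set $\{a,b\ge0,\ a+b=1,\ 0\le z\le z_0\}$. With subscripts denoting derivatives, $\ell_a$, $\ell_{az}$ and $\ell_z/\ell$ are therefore bounded for $0\le z\le z_0$. It follows that

$$|\bar F_a|=\frac{z|\ell_a|}{(\ell+z)^2}\le\frac{C_0}{a+z},\qquad|\bar F_{az}|=\Big|\frac{\ell_a+z\ell_{az}}{(\ell+z)^2}-\frac{2z\ell_a(1+\ell_z)}{(\ell+z)^3}\Big|\le\frac{C_0}{(a+z)^2}.$$

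Integrate both bounds from $a$ to $2a$. This proves (12), because $Q_{a,0}$ has density $a/(a+z)^2$ on $(0,z_0)$ and mass $a/(a+z_0)$ at $z_0$.

*Step 2: Choice of constants.* For $v_0>0$, let

$$f(a)=a/v_0+\tfrac\lambda2\big(h(a,0)+h(2a,0)\big).$$

We have $f(0)=\lambda\rho$, while $\min f\to0$ as $v_0\to\infty$. Fix $v_0$ with $\min f<\min\{\lambda\rho,\bar P/2\}$. The smallest minimizer $a_*$ of $f$ then satisfies $0<a_*/v_0<\bar P/2$.

For $a>0$, the function

$$\Gamma(a)=-\partial_bh(a,0^+)=\mathbb E[\xi\,\mathbb 1\{a\xi<z_0\}]$$

is positive, continuous and strictly decreasing. We can thus fix $a_-\in(0,a_*)$ such that $\kappa:=(\Gamma(a_-)+\Gamma(2a_-))/2<\Gamma(a_*)$. For $j\in\{1,2\}$, define

$$g_j(a,b)=\kappa b+h(ja,b)-h(ja,0)\ge-\rho.$$

Since $\kappa<\Gamma(a_*)$, there is $b_*>0$ with $\sigma:=-g_1(a_*,b_*)>0$. For $a\ge a_-$, convexity gives $g_1+g_2\ge b(2\kappa-\Gamma(a)-\Gamma(2a))\ge0$.

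Put $\tilde g_j=g_j+\rho\mathbb 1\{a<a_-\}$. Then $\tilde g_1+\tilde g_2\ge0$ everywhere. With $\psi=\min\{\tilde g_1,\rho\}$, we obtain

$$|\psi|\le\rho,\qquad\tilde g_1\ge\psi,\qquad\tilde g_2\ge-\psi.\tag{13}$$

All these constants depend only on $\lambda,\rho,\bar P$.

*Step 3: The channels.* Let $K=S-1$ and $\alpha=c_1\min\{1/K,\sqrt{k/n}\}$, where $c_1>0$ is small enough that

$$c_1\le\tfrac14,\qquad c_1\lambda\kappa b_*\le\bar P/2,\qquad c_1\lambda\rho\le f(a_-)-f(a_*).$$

Put $v=1/(\lambda\alpha\kappa)$. Given $\boldsymbol\vartheta\in\{1,2\}^K$, generate each slot independently as follows.

- Draw $\xi$ and an independent uniform $j\in\{1,2\}$. The anchor band $S$ has gain $jv_0\xi$.
- Independently of $\xi$, select at most one other band. Each $s$ with $\vartheta_s=j$ is selected with probability $2\alpha$.
- The selected band has gain $v\xi$, and the remaining bands have gain zero.

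Write $a=v_0p^S$ and $b_s=vp^s$. The mean loss is

$$F_{\boldsymbol\vartheta}(\mathbf p)=f(a)+\lambda\alpha\sum_{s\le K}g_{\vartheta_s}(a,b_s).$$

The allocation $\mathbf q$ with $q^S=a_*/v_0$ and $q^s=(b_*/v)\mathbb 1\{\vartheta_s=1\}$ is feasible. By convexity of $f$ and the choice of $c_1$, every $\mathbf p$ satisfies

$$F_{\boldsymbol\vartheta}(\mathbf p)-F_{\boldsymbol\vartheta}(\mathbf q)\ge\lambda\alpha\sum_{s\le K}\big[\tilde g_{\vartheta_s}(a,b_s)+\sigma\mathbb 1\{\vartheta_s=1\}\big].\tag{14}$$

A scalar report is equivalent to $\min\{e^{R_t}-1,z_0\}$, whose law is

$$\tfrac12(Q_{a,0}+Q_{2a,0})+\alpha\sum_{s\le K}(Q_{\vartheta_sa,b_s}-Q_{\vartheta_sa,0})\ \ge\ \tfrac14Q_{a,0}.$$

By (12), changing one $\vartheta_s$ changes this measure by at most $2C_0\alpha Q_{a,0}$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $16C_0^2\alpha^2$ per report, for every $\mathbf p$.

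*Step 4: Averaging.* Split the horizon into $k$ windows of length at most $2T/k$, and give each an independent uniform $\boldsymbol\vartheta$. For a fixed choice of these vectors, let $n_i$ be the expected number of reports in window $i$. Let $\bar n_i$ be its average over all choices, so that $\sum_i\bar n_i\le n$.

Change one coordinate of the vector of window $i$. By the chain rule and Pinsker's inequality, the law of the device's actions and reports moves by at most $3C_0\alpha\sqrt{n_i}$ in total variation.

For each $s$, pair the choices that differ only in this coordinate. By (13), (14) and Jensen's inequality, the expected excess loss in any slot of window $i$, averaged over all choices, is at least

$$\lambda\alpha K\big(\sigma/2-3C_0\rho\alpha\sqrt{\bar n_i}\big).$$

The average of $\sqrt{\bar n_i}$ over the $T$ slots is at most $\sqrt{2n/k}$. For $c_1$ small enough, the averaged regret is therefore at least $\lambda\sigma K\alpha/4$. Since $K\ge S/2$, the theorem follows. ∎

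### D. Proof of Proposition 1

We keep $\xi,z_0,h$ and $Q_{a,b}$ from Appendix C. Let $d=-\partial_ah(1,0)>0$, take a small constant $x_0\le\bar P/4$, and put $\alpha=4x_0/(5\lambda d)\le1/4$.

In the *reference process*, slots are independent and at most one band has nonzero gain. Each of bands $1$ and $2$ has gain $z_0/x_0$ with probability $1/4$, and gain $\xi/x_0$ with probability $\alpha$. The other gains are always zero.

The mean loss is separable and convex. In each of the first two coordinates, its right derivative at $x_0$ is $1/5$. Its left derivative is $1/5-\lambda z_0/(4x_0(1+z_0))$, which is at most $-1/5$ for small $x_0$. The excess mean loss at $\mathbf p$ is therefore at least $e(\mathbf p)/5$, where

$$e(\mathbf p)=|p^1-x_0|+|p^2-x_0|.$$

The *modified process* differs only on one window $I$, where $\alpha$ is replaced by $3\alpha/2$ for band $1$ and by $\alpha/2$ for band $2$. The right derivative in the first coordinate becomes $-1/5$. By continuity, there are constants $e_0,\sigma>0$ such that every $\mathbf p$ with $e(\mathbf p)\le e_0$ has excess mean loss at least $\sigma$ on $I$.

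Write $Q_s=Q_{p^s/x_0,0}$. On $I$, the two report laws differ by $\frac\alpha2(Q_1-Q_2)$, and the modified law dominates $\frac\alpha2(Q_1+Q_2)$. Their $\chi^2$ divergence is thus at most $\frac\alpha2\|Q_1-Q_2\|_1$. For $a\neq1$, the densities $a/(a+z)^2$ and $1/(1+z)^2$ cross only at $z=\sqrt a$, which gives $\|Q_{a,0}-Q_{1,0}\|_1\le2|a-1|$. Hence the divergence per report is $O(e(\mathbf p))$.

Suppose that $\varepsilon:=A/\sqrt T+\gamma<c/A^2$, and let $N=\lceil16A^2/\sigma^2\rceil$. For small $c$, we have $T\ge A^6/c^2\ge N$. Under the reference process, $\mathbb E\sum_{t\le T}e(\mathbf p(t))\le5\varepsilon T$. Some window $I$ of length $N$ therefore has

$$\mathbb E\sum_{t\in I}e(\mathbf p(t))\le10\varepsilon N=O(c).$$

Modify the process on this window. By the chain rule, the Kullback–Leibler divergence of the reference history from the modified history is $O(c)$. For small $c$, Markov's and Pinsker's inequalities show that $\sum_{t\in I}e(\mathbf p(t))\le e_0$ with probability at least $3/4$ under the modified process. So $\mathbb E[\mathrm{Reg}(I)]\ge3\sigma/4$ under that process.

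The hypothesis bounds the same quantity by $\sigma/4+c$, a contradiction for small $c$. Thus $\varepsilon\ge c/A^2$. Since $A^2\le\varepsilon^2T$, we also get $\varepsilon^3\ge c/T$. ∎
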